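\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Usfer}{\mathbb S}
\newcommand{\Equi}{\mathcal{SE}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Wang}[2]{{\rm T}_{\rm r}(#1;#2)}
\newcommand{\Aang}[2]{{\rm T}_{\rm a}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

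\title[Exact tangent cones to strong vector equilibria]
{Exact tangent cones to sets of strong vector equilibria with
application to constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Strong vector equilibrium, contingent cone, error bound,
second-order epi-derivative, equilibrium constraint}
\subjclass[2020]{49J53, 49J52, 90C33}

\begin{document}

\begin{abstract}
The contingent cone to the solution set of a strong vector equilibrium
problem is known to lie between two cones built from Bouligand derivatives
of the bifunction. The inner estimate requires a Lipschitz error bound.
In this paper the two estimates are replaced by equalities. An exact formula
is first obtained under the same error bound. For bifunctions vanishing on
the diagonal that bound often fails, and the main result covers this case.
Under a weaker error bound and an epi-differentiability condition, which is
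automatic for semialgebraic data, a direction is tangent if and only if it
satisfies a uniform first-order condition and solves a homogeneous
equilibrium problem of second order. No convexity, monotonicity or uniqueness
is assumed, and the ordering cone need not be polyhedral. Optimality
conditions for programs with vector equilibrium constraints follow.
\end{abstract}

\maketitle

\section{Introduction}

Let $C\subset\R^m$ be a nontrivial closed, convex and pointed cone, let
$K\subseteq\R^n$ be nonempty and closed, and let
$f:\R^n\times\R^n\to\R^m$ be a bifunction. These data define the strong
vector equilibrium problem
$$
  \hbox{find $x\in K$ such that } f(x,z)\in C,\quad\forall z\in K,
  \leqno({\rm VEP})
$$
whose solution set is denoted by $\Equi$. Special cases are the Ky Fan
inequality, ideal efficiency in vector optimization, strong vector
variational inequalities and Nash equilibrium problems. When $\Equi$ is the
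feasible region of an optimization problem, first-order optimality conditions
at $\bar x\in\Equi$ depend on the contingent cone $\Tang{\bar x}{\Equi}$.

Uderzo \cite{Uder23} estimated this cone from both sides. Write $D_z$ for the
Bouligand derivative of $f(\cdot,z)$ at $\bar x$, and put
$$
  \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C}.
$$
Suppose that $f$ is $B$-differentiable at $\bar x$ uniformly on $K$ and that,
for some $\kappa,\delta>0$,
\begin{equation}\label{EBnu}
  \dist{x}{\Equi}\le\kappa\nu(x),\quad\forall x\in K\cap\ball{\bar x}{\delta}.
\end{equation}
Then \cite[Theorem 3.1]{Uder23} gives
\begin{equation}\label{Uin}
  \bigcap_{z\in K}D_z^{-1}(C)\cap\Wang{\bar x}{K}\subseteq\Tang{\bar x}{\Equi},
\end{equation}
where $\Wang{\bar x}{K}$ is the radial cone. Under strict uniform
$B$-differentiability and equicontinuity of $\{D_z\}$,
\cite[Theorem 3.3]{Uder23} gives
\begin{equation}\label{Uout}
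  \Tang{\bar x}{\Equi}\subseteq
  \bigcap_{z\in K}D_z^{-1}\big(\Tang{f(\bar x,z)}{C}\big)\cap\Tang{\bar x}{K}.
\end{equation}
Both inclusions may be strict. Equality is obtained in
\cite[Corollary 3.6]{Uder23} when, in addition, $K$ is polyhedral and
$f(\bar x,\cdot)$ vanishes on $K$.

Two questions remain. The first is to identify the cone under \eqref{EBnu}.
Theorem \ref{thm:first} does this for convex $K$ under exactly the hypotheses
of \eqref{Uin}, and for every closed $K$ if $\{D_z\}$ is equicontinuous.

The second question is what happens when \eqref{EBnu} fails. The standard
models satisfy $f(x,x)=0$, and then \eqref{EBnu} is a severe restriction
(Remark \ref{rem:fail}). The reason is that, for $x$ at distance $t$ from
$\Equi$, the violation may be visible only at points $z$ within $O(t)$ of
$x$, where it has size $t^2$. The main result, Theorem \ref{thm:main}, replaces
$\nu$ by a residual that takes this effect into account and whose error bound
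is strictly weaker than \eqref{EBnu}. Its conclusion is
$$
  \Tang{\bar x}{\Equi}=\Big\{v:\ \rho(v)=0,\quad
  v\in\operatorname*{argmin}_{w\in\R^n}
  \big[\Omega(\lambda,w)+\ip{\lambda}{P(v)w}\big]\ \ \forall\lambda\in\Lambda\Big\}.
$$
Here $\rho(v)=0$ is a uniform version of the condition in \eqref{Uout}, the set
$\Lambda$ generates the dual cone of $C$, $P$ is a mixed derivative of $f$ at
$(\bar x,\bar x)$, and $\Omega$ is a second-order epi-derivative of
$f(\bar x,\cdot)$ on $K$. For smooth data the formula involves only ordinary
derivatives (Corollary \ref{cor:smooth}).

Two lines of earlier work are close. For smooth scalar inequalities with a
noncompact index set, Mordukhovich and Nghia \cite{MorNgh13} computed normal
cones by means of almost active indices, under a Mangasarian--Fromovitz type
condition. For linear vector optimization over a convex set, Han
\cite[Theorem 5.7]{Han26} identified the tangent cone to the weakly efficient
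set with the zeros of the directional derivative of a merit function, under a
Lipschitz error bound. Theorem \ref{thm:first} applies the same ideas to (VEP).

The second line is the sensitivity analysis of scalar variational inequalities
through epi-derivatives; see \cite[Chapter 13]{RocWet98} and \cite{AdlBou18}.
The closest work is that of Christof and Wachsmuth
\cite[Theorems 2.7 and 2.13]{ChrWac20}. For scalar, possibly nonconvex, mixed
variational inequalities, they show that limits of difference quotients of
solutions solve a limiting inequality. They obtain convergence of bounded
quotients when that inequality has at most one solution. The proof of Theorem
\ref{thm:outer} and the derivation of \eqref{euler} adapt their arguments.
The main new step is the converse, Theorem \ref{thm:inner}, by which
\emph{every} solution of the limiting problem is tangent. It requires one
sequence that serves all scalarizations at once, and an estimate at all the
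scales between $\|x-\bar x\|$ and $1$.

Section \ref{S2} introduces the derivatives and residuals and gives conditions
under which the hypotheses hold. The tangent cone formulae are proved in
Section \ref{S3}. Section \ref{S4} derives optimality conditions from them.

Norms are Euclidean. The symbol $\ball{x}{r}$ denotes a closed ball, $\Uball$
the unit ball and $\Usfer$ the unit sphere. The dual cone of $C$ is
$C^+=\{\lambda:\ip{\lambda}{c}\ge0\ \forall c\in C\}$, and $S^\ominus=-S^+$ is
the polar of a cone $S$. The space of linear maps from $\R^n$ to $\R^m$ is
$L(\R^n,\R^m)$, and p.h.\ means positively homogeneous. From now on
$\bar x\in\Equi$ is fixed.

\section{Preliminaries}\label{S2}

\subsection{Approximation of sets}

For $\bar x\in S\subseteq\R^n$, the contingent, adjacent and radial cones are
\begin{align*}
 \Tang{\bar x}{S}&=\{v:\ \textstyle\liminf_{t\downarrow0}t^{-1}\dist{\bar x+tv}{S}=0\},\\
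 \Aang{\bar x}{S}&=\{v:\ \textstyle\lim_{t\downarrow0}t^{-1}\dist{\bar x+tv}{S}=0\},\\
 \Wang{\bar x}{S}&=\{v:\ \bar x+tv\in S\hbox{ for arbitrarily small }t>0\}.
\end{align*}
If $S$ is convex, then $\Wang{\bar x}{S}=\cone(S-\bar x)$. For $c\in C$ one has
\begin{equation}\label{TC}
 \Tang{c}{C}=\cl\bigcup_{s>0}(C-sc)
 =\{y:\ \ip{\lambda}{y}\ge0\hbox{ whenever }\lambda\in C^+,\ \ip{\lambda}{c}=0\}.
\end{equation}

Since $C$ is closed and pointed, $\inte C^+\ne\varnothing$. Fix a compact set
$\Lambda\subseteq C^+$ such that
$$
 \Lambda\cap\inte C^+\ne\varnothing,\qquad
 C^+\cap\Uball\subseteq\conv(\Lambda\cup\{0\}).
$$
The choice $\Lambda=C^+\cap\Usfer$ is always possible. If $C$ is polyhedral,
$\Lambda$ can be taken finite. From
$\dist{y}{C}=\max_{\lambda\in C^+\cap\Uball}\ip{\lambda}{-y}$ it follows that
\begin{equation}\label{scal}
 \dist{y}{C}>\alpha\ge0\quad\Longrightarrow\quad
 \ip{\lambda}{y}<-\alpha\ \hbox{ for some }\lambda\in\Lambda .
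\end{equation}

\subsection{First-order approximation of bifunctions}

As in \cite{Uder23}, $f$ is called $B$-differentiable at $\bar x$ uniformly on
$K$ if there are continuous p.h.\ maps $D_z:\R^n\to\R^m$ with
$$
 \sup_{z\in K}\|f(x,z)-f(\bar x,z)-D_z(x-\bar x)\|=o(\|x-\bar x\|)
 \quad\hbox{as }x\to\bar x.
$$
In that case define, with values in $[0,+\infty]$,
$$
 \rho_t(v)=\sup_{z\in K}\dist{t^{-1}f(\bar x,z)+D_z(v)}{C},\qquad
 \rho(v)=\inf_{t>0}\rho_t(v).
$$
Adding an element of $C$ to a vector does not increase its distance from $C$.
Since $f(\bar x,z)\in C$, it follows that $\rho_t(v)$ decreases to $\rho(v)$ as
$t\downarrow0$. The function $\rho$ is p.h. The first hypothesis of the main
result is the following.

\begin{itemize}
\item[(H1)] $f$ is $B$-differentiable at $\bar x$ uniformly on $K$, and
$\{D_z:z\in K\}$ is equicontinuous at each point of $\R^n$.
\end{itemize}
It holds, for instance, if $f$ is $C^1$ and $K$ is compact.

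\begin{lemma}\label{lem:nu}
Let $f$ be $B$-differentiable at $\bar x$ uniformly on $K$, and let
$t_k\downarrow0$ and $v_k\to v$. Then each of the quantities
$\nu(\bar x+t_kv_k)/t_k$ and $\rho_{t_k}(v_k)$ is at most the other plus $o(1)$.
Under {\rm (H1)}, $\nu(\bar x+t_kv_k)/t_k\to\rho(v)$.
\end{lemma}

\begin{proof}
Uniformly in $z\in K$,
$$
 t_k^{-1}f(\bar x+t_kv_k,z)=t_k^{-1}f(\bar x,z)+D_z(v_k)+o(1).
$$
The first claim follows because $\dist{\cdot}{C}$ is p.h.\ and $1$-Lipschitz.
Under (H1), $D_z(v_k)$ may be replaced by $D_z(v)$ in this expansion, and
$\rho_{t_k}(v)\to\rho(v)$.
\end{proof}

\subsection{Approximation of bifunctions near the diagonal}

The second hypothesis concerns only points close to $(\bar x,\bar x)$.

\begin{itemize}
\item[(H2)] There is a continuous p.h.\ map $P:\R^n\to L(\R^n,\R^m)$ such that
\begin{equation}\label{exp}
\begin{split}
 f(x,z)={}&f(\bar x,z)-f(\bar x,x)+P(x-\bar x)(z-x)\\
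 &+o\big(\|x-\bar x\|\,(\|x-\bar x\|+\|z-\bar x\|)\big)
\end{split}
\end{equation}
as $(x,z)\to(\bar x,\bar x)$ in $K\times K$.
\end{itemize}
Taking $x=\bar x$ shows that (H2) implies $f(\bar x,\bar x)=0$.

\begin{example}\label{ex:H2}
(i) Let $f$ be $C^2$ near $(\bar x,\bar x)$, with $f(x,x)=0$ on $K$. For
$x\in K$, the vector $f(x,z)-f(\bar x,z)+f(\bar x,x)$ equals
$$
 \int_0^1\!\!\int_0^1\nabla^2_{xz}f\big(\bar x+s(x-\bar x),\,x+r(z-x)\big)
 (x-\bar x,z-x)\,ds\,dr .
$$
Hence (H2) holds with $P(v)h=\nabla^2_{xz}f(\bar x,\bar x)(v,h)$.

(ii) Let $f(x,z)=F(x)(z-x)+g(z)-g(x)$, where $F:\R^n\to L(\R^n,\R^m)$ is
$B$-differentiable at $\bar x$. The same vector now equals
$(F(x)-F(\bar x))(z-x)$. Hence (H2) holds for any $g$, with $P$ the
$B$-derivative of $F$. If $K$ is bounded and $g$ is $B$-differentiable at
$\bar x$, then (H1) holds too.
\end{example}

Assume $f(\bar x,\bar x)=0$. For $t>0$ and $(\lambda,w)\in\Lambda\times\R^n$ put
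$$
 \Delta_t(\lambda,w)=\begin{cases}
 t^{-2}\ip{\lambda}{f(\bar x,\bar x+tw)}&\hbox{if }\bar x+tw\in K,\\
 +\infty&\hbox{otherwise,}\end{cases}
$$
and
$$
 \Omega(\lambda,w)=\liminf_{t\downarrow0,\ \Lambda\ni\lambda'\to\lambda,\ w'\to w}
 \Delta_t(\lambda',w').
$$
Both functions are nonnegative. Moreover $\Omega(\lambda,0)=0$, and
$\Omega(\lambda,sw)=s^2\Omega(\lambda,w)$ for $s>0$. The third hypothesis says
that $\Delta_t$ epi-converges.

\begin{itemize}
\item[(H3)] For every $(\lambda,w)\in\Lambda\times\R^n$ and every sequence
$t_k\downarrow0$ there are $(\lambda_k,w_k)\to(\lambda,w)$ in
$\Lambda\times\R^n$ with $\Delta_{t_k}(\lambda_k,w_k)\to\Omega(\lambda,w)$.
\end{itemize}
For finite $\Lambda$, this is twice epi-differentiability at $\bar x$ for $0$,
in the sense of \cite[Chapter 13]{RocWet98}, of each function
$\ip{\lambda}{f(\bar x,\cdot)}$ extended by $+\infty$ outside $K$.

Say that $K$ is \emph{reducible to a cone} at $\bar x$ if there are a closed
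cone $\Theta$, not necessarily convex, and a $C^2$ diffeomorphism $\Psi:V\to U$
between neighbourhoods of $0$ and $\bar x$, such that $\Psi(0)=\bar x$,
$\nabla\Psi(0)={\rm id}$ and $\Psi(\Theta\cap V)=K\cap U$. Then
$\Theta=\Tang{\bar x}{K}$. Finite unions of polyhedra have this property, as do
the $C^2$-cone reducible sets of \cite{BonSha00}.

\begin{proposition}\label{prop:H3}
Let $f(\bar x,\bar x)=0$. Then {\rm (H3)} holds in each of the following cases.
\begin{itemize}
\item[(i)] $K$, $\Lambda$ and $f(\bar x,\cdot)$ are semialgebraic or, more
generally, definable in one o-minimal expansion of the real field.
\item[(ii)] $K$ is reducible to a cone at $\bar x$, and
$\varphi=f(\bar x,\cdot)$ is $C^2$ near $\bar x$.
\end{itemize}
In case {\rm (ii)}, put $A=\nabla\varphi(\bar x)$ and
$Q(w)=\frac12\nabla^2(\varphi\circ\Psi)(0)(w,w)$. Then $A\Theta\subseteq C$ and
\begin{equation}\label{Omega}
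 \Omega(\lambda,w)=\begin{cases}\ip{\lambda}{Q(w)}&\hbox{if }w\in\Theta
 \hbox{ and }\ip{\lambda}{Aw}=0,\\ +\infty&\hbox{otherwise.}\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Only points with $\Omega(\lambda,w)<+\infty$ matter in (H3).

(i) Let $\xi=(\lambda,w,\Omega(\lambda,w))$. The function
$t\mapsto\dist{\xi}{{\rm epi}\,\Delta_t}$ is definable, so it has a limit as
$t\downarrow0$ by the monotonicity theorem \cite[Chapter 3]{Drie98}. Its lower
limit is $0$ by the definition of $\Omega$. Hence, for any $t_k\downarrow0$,
there are $(\lambda_k,w_k)\to(\lambda,w)$ with
$\limsup_k\Delta_{t_k}(\lambda_k,w_k)\le\Omega(\lambda,w)$. The opposite
inequality for the lower limit always holds. (See \cite{OuyMil26} for a related
use of definability.)

(ii) For $\zeta\in\Theta$ one has
$A\zeta=\lim_{t\downarrow0}t^{-1}\varphi(\Psi(t\zeta))\in C$. Let
$t_k\downarrow0$ and $(\lambda_k,w_k)\to(\lambda,w)$, with
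$\bar x+t_kw_k\in K$. Then $\bar x+t_kw_k=\Psi(t_k\zeta_k)$ with
$\Theta\ni\zeta_k\to w$, and
$$
 \Delta_{t_k}(\lambda_k,w_k)=t_k^{-1}\ip{\lambda_k}{A\zeta_k}+\ip{\lambda}{Q(w)}+o(1).
$$
The first term is nonnegative, and it tends to $+\infty$ unless
$\ip{\lambda}{Aw}=0$. This proves ``$\ge$'' in \eqref{Omega}. If $w\in\Theta$
and $\ip{\lambda}{Aw}=0$, the choice $\lambda_k=\lambda$, $\zeta_k=w$ gives the
limit $\ip{\lambda}{Q(w)}$ along every sequence $t_k\downarrow0$.
\end{proof}

\subsection{Distance from strong vector equilibria}

For $x\in K$, let $\sigma(x)$ be the least $\epsilon\ge0$ such that
\begin{equation}\label{sigma}
 \dist{f(x,z)}{C}\le\epsilon\big(\epsilon+\min\{1,\|z-x\|\}\big),
 \quad\forall z\in K,
\end{equation}
with $\sigma(x)=+\infty$ if there is none. The tolerance in \eqref{sigma} is of
order $\epsilon^2$ near the diagonal, as for regularized gap functions
\cite{Fuku92}, and of order $\epsilon$ away from it. Clearly $\sigma(x)=0$
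exactly when $x\in\Equi$, and
\begin{equation}\label{comp}
 \sigma(x)^2\le\nu(x)\le\sigma(x)(\sigma(x)+1).
\end{equation}
The error bound used in the main result asks for $\kappa,\delta>0$ with
\begin{equation}\label{EBs}
 \dist{x}{\Equi}\le\kappa\sigma(x),\quad\forall x\in K\cap\ball{\bar x}{\delta}.
\end{equation}
It follows from \eqref{EBnu}. Indeed, $\nu(x)\le2\sigma(x)$ if $\sigma(x)\le1$,
while $\dist{x}{\Equi}\le\delta\sigma(x)$ if $\sigma(x)>1$. Thus the sufficient
conditions for \eqref{EBnu} in \cite{Uder22} remain available. In turn,
\eqref{EBs} implies the H\"older bound $\dist{x}{\Equi}\le\kappa\sqrt{\nu(x)}$.

\begin{remark}
Let $K$ be convex, let $f(x,x)=0$ on $K$, and let $\ip{\lambda}{f(x,\cdot)}$ be
convex and continuous for all $\lambda\in C^+$. For $\lambda\in C^+\cap\Usfer$,
let $z_\lambda(x)$ minimize $\ip{\lambda}{f(x,z)}+\frac12\|z-x\|^2$ over
$z\in K$, and let $r=\|z_\lambda(x)-x\|$ be the natural residual. Strong
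convexity gives $\ip{\lambda}{f(x,z_\lambda(x))}\le-r^2$. Hence
$r^2\le\sigma(x)(\sigma(x)+r)$, and so $r\le2\sigma(x)$. Error bounds for natural
residuals therefore imply \eqref{EBs}.

In particular, \eqref{EBs} holds if $K$ and $C$ are polyhedral and
$f(x,z)=F(x)(z-x)$ with $F$ affine. For unit generators
$\lambda_1,\dots,\lambda_l$ of $C^+$, the map $x\mapsto(x-z_{\lambda_i}(x))_i$ is
then piecewise affine with zero set $\Equi$. Such maps have a local Lipschitz
error bound by \cite{Robi81}.
\end{remark}

The next criterion allows nonlinear data and nonpolyhedral ordering cones. Its
rank condition is the ample parameterization of \cite{DonRoc01}.

\begin{proposition}\label{prop:ample}
Let $\bar x=(\bar p,\bar y)$ and $K=W\times Y$, where $W\subset\R^l$ is a closed
ball of positive radius centred at $\bar p$ and $Y\subset\R^d$ is a polytope. Let
$f((p,y),(p',y'))=g(p,y,y')$, and put $G(p,y)=\nabla_{y'}g(p,y,y)$. Suppose that:
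\begin{itemize}
\item[(i)] $\inte C\ne\varnothing$, $g$ is $C^2$, and $g(p,y,y)=0$;
\item[(ii)] $\ip{\lambda}{g(p,y,\cdot)}$ is convex on $Y$ for all
$\lambda\in C^+$ and $(p,y)\in K$;
\item[(iii)] $\nabla_pG(\bar p,\bar y):\R^l\to L(\R^d,\R^m)$ is onto.
\end{itemize}
Then \eqref{EBs} holds.
\end{proposition}

\begin{proof}
Write $Y=\{y:\ip{a_i}{y}\le\beta_i,\ i=1,\dots,N\}$ with $\|a_i\|=1$. Let
$x=(p,y)\in K\setminus\Equi$ be close to $\bar x$. Then $\epsilon=\sigma(x)$ is
positive, and it is small by \eqref{comp} and the continuity of $\nu$. Below,
$c$ denotes constants independent of $x$.

Let $I=\{i:\beta_i-\ip{a_i}{y}\le\epsilon\}$, and note that there are only
finitely many possibilities for $I$. Every $i\in I$ is active at $\bar y$. By
Hoffman's lemma \cite{Hoff52}, there is $\hat y\in Y$ with
$\|\hat y-y\|\le c\epsilon$ at which every $i\in I$ is active. The cone
$T_I=\{h:\ip{a_i}{h}\le0\ \forall i\in I\}$ contains $Y-\hat y$. For
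$h\in T_I\cap\Usfer$ one has $y+\epsilon h\in Y$, so \eqref{sigma} gives
$\dist{g(p,y,y+\epsilon h)}{C}\le2\epsilon^2$. By Taylor's formula,
\begin{equation}\label{almost}
 \dist{G(p,y)h}{C}\le c\epsilon\|h\|,\quad\forall h\in T_I.
\end{equation}

Let $\pi$ be the orthogonal projector onto ${\rm span}\{a_i:i\in I\}$. Then
$\pi T_I\subseteq T_I$ and $\ker\pi\subseteq T_I\cap(-T_I)$. Since $C$ is
pointed, $\|\xi\|\le c(\dist{\xi}{C}+\dist{-\xi}{C})$ for all $\xi\in\R^m$.
Hence \eqref{almost} yields $\|G(p,y)({\rm id}-\pi)\|\le c\epsilon$.

The linear form $\ell(h)=-\sum_{i\in I}\ip{a_i}{h}$ satisfies
$\|\pi h\|\le c\,\ell(h)$ on $T_I$. Fix $e$ with $e+\Uball\subseteq C$. By
\eqref{almost} applied to $\pi h$, there is a constant $M$, independent of $x$,
such that the linear map
$$
 Bh=G(p,y)\pi h+M\epsilon\,\ell(h)\,e
$$
sends $T_I$ into $C$. Moreover $\|B-G(p,\hat y)\|\le c\epsilon$. By (iii) and the
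implicit function theorem, there is $\hat p\in W$ with $G(\hat p,\hat y)=B$ and
$\|\hat p-p\|\le c\epsilon$. By (ii),
$g(\hat p,\hat y,y')\in B(y'-\hat y)+C\subseteq C$ for all $y'\in Y$. Thus
$(\hat p,\hat y)\in\Equi$, and $\dist{x}{\Equi}\le c\epsilon$.
\end{proof}

\section{Exact tangential approximation of $\Equi$}\label{S3}

\begin{theorem}[First-order representation]\label{thm:first}
Let $\bar x\in\Equi$. Suppose that:
\begin{itemize}
\item[(i)] $f$ is $B$-differentiable at $\bar x$ uniformly on $K$;
\item[(ii)] the error bound \eqref{EBnu} holds.
\end{itemize}
Then
\begin{equation}\label{sandwich}
\begin{split}
 \bigcap_{\epsilon>0}\cl\{v\in\Wang{\bar x}{K}:\rho(v)\le\epsilon\}
 &\subseteq\Tang{\bar x}{\Equi}\\
 &\subseteq\bigcap_{\epsilon>0}\cl\{v\in\cone(K-\bar x):\rho(v)\le\epsilon\},
\end{split}
\end{equation}
with equalities if $K$ is convex. Under {\rm (H1)}, for any closed $K$,
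\begin{equation}\label{first}
 \Tang{\bar x}{\Equi}=\{v\in\Tang{\bar x}{K}:\ \rho(v)=0\}.
\end{equation}
The outer estimates in \eqref{sandwich} and \eqref{first} do not require {\rm (ii)}.
\end{theorem}

\begin{proof}
Let $v\in\Tang{\bar x}{\Equi}$, and choose $t_k\downarrow0$ and $v_k\to v$ with
$\bar x+t_kv_k\in\Equi$. Then $v_k\in\cone(K-\bar x)$, and Lemma \ref{lem:nu}
gives $\rho(v_k)\le\rho_{t_k}(v_k)\to0$. Under (H1) it gives $\rho(v)=0$. This
proves the outer estimates.

Let $v$ belong to the first set in \eqref{sandwich}. Choose
$v_k\in\Wang{\bar x}{K}$ with $v_k\to v$ and $\rho(v_k)\le1/k$. Then choose
$t_k\downarrow0$ with $x_k=\bar x+t_kv_k\in K$ and $\rho_{t_k}(v_k)\le2/k$. By
Lemma \ref{lem:nu}, $\nu(x_k)=o(t_k)$. By (ii), $\dist{x_k}{\Equi}=o(t_k)$, so
$v\in\Tang{\bar x}{\Equi}$. For convex $K$ the two extreme sets in
\eqref{sandwich} coincide.

Finally, assume (H1), and let $v\in\Tang{\bar x}{K}$ satisfy $\rho(v)=0$. Choose
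$t_k\downarrow0$ and $v_k\to v$ with $x_k=\bar x+t_kv_k\in K$. Lemma
\ref{lem:nu} again gives $\nu(x_k)=o(t_k)$, and the same conclusion follows.
\end{proof}

\begin{remark}\label{rem:dini}
By \eqref{TC}, $\dist{t^{-1}f(\bar x,z)+D_z(v)}{C}$ decreases to the distance of
$D_z(v)$ from $\Tang{f(\bar x,z)}{C}$ as $t\downarrow0$. Hence
$$
 D_z(v)\in C\ \ \forall z\in K\ \Longrightarrow\ \rho(v)=0\ \Longrightarrow\
 D_z(v)\in\Tang{f(\bar x,z)}{C}\ \ \forall z\in K.
$$
So Theorem \ref{thm:first} contains \eqref{Uin} and \eqref{Uout}. It also gives
\cite[Corollary 3.6]{Uder23} without polyhedrality or strict differentiability.
If $K$ is compact and $f(\bar x,z)$ and $D_z(v)$ are continuous in $z$, Dini's
theorem reverses the second implication. In that case (H1) and \eqref{EBnu} turn
\eqref{Uout} into an equality.
\end{remark}

\begin{example}[Both earlier estimates are strict]
Let $K=\R^2$, $C=\R^2_+$, $\bar x=0$ and
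$f(x,z)=\big(x_1+(1+\|z\|^2)^{-1},\,x_2+1\big)$. Then
$\Equi=\{x:x_1\ge0,\ x_2\ge-1\}$, $\nu=\dist{\cdot}{\Equi}$ and $D_z={\rm id}$.
The bounds in \eqref{Uin} and \eqref{Uout} are $\R^2_+$ and $\R^2$. Since
$\rho(v)=\max\{0,-v_1\}$, formula \eqref{first} gives the half-plane $v_1\ge0$.
\end{example}

\begin{remark}\label{rem:fail}
Let $K$ be compact, let $f$ be $C^1$ with $f(x,x)=0$ on $K$, and suppose that
$f(\bar x,z)\in\inte C$ for all $z\in K\setminus\{\bar x\}$. Put
$A=\nabla_zf(\bar x,\bar x)$. For $v\in\Tang{\bar x}{K}$ one has $Av\in C$ and
$D_{\bar x}(v)=-Av$. By Remark \ref{rem:dini}, the right-hand sides of
\eqref{Uout} and \eqref{first} both equal the critical cone
$\Tang{\bar x}{K}\cap\ker A$. Thus \eqref{EBnu} fails unless every critical
direction is tangent to $\Equi$. If $\bar x\in\inte K$, then $A=0$. In that case
\eqref{Uout} says nothing, and \eqref{EBnu} fails unless
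$\Tang{\bar x}{\Equi}=\R^n$.
\end{remark}

This motivates the main result. Under (H1) and (H2), let $\Lc$ be the set of all
$v\in\R^n$ such that $\rho(v)=0$ and
\begin{equation}\label{tp}
 \Omega(\lambda,v)+\ip{\lambda}{P(v)v}\le\Omega(\lambda,w)+\ip{\lambda}{P(v)w},
 \quad\forall\lambda\in\Lambda,\ \forall w\in\R^n.
\end{equation}
By homogeneity $\Lc$ is a cone, and $0\in\Lc$. Taking $w=0$ shows that
$\Omega(\lambda,v)$ is finite for $v\in\Lc$. In particular,
$\Lc\subseteq\Tang{\bar x}{K}$.

Given $t_k\downarrow0$, call $v$ \emph{$\sigma$-tangent along $(t_k)$} if there
are $v_k\to v$ such that $\bar x+t_kv_k\in K$ for large $k$ and
$\sigma(\bar x+t_kv_k)=o(t_k)$.

\begin{theorem}[Inner approximation]\label{thm:inner}
Let $\bar x\in\Equi$, and suppose that {\rm (H1)} and {\rm (H2)} hold. Then each
$v\in\Lc$ is $\sigma$-tangent along some sequence. If {\rm (H3)} holds, it is
$\sigma$-tangent along every sequence. Consequently, \eqref{EBs} implies
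$\Lc\subseteq\Tang{\bar x}{\Equi}$, and \eqref{EBs} together with {\rm (H3)}
implies $\Lc\subseteq\Aang{\bar x}{\Equi}$.
\end{theorem}

\begin{proof}
Fix $v\in\Lc$.

\emph{Step 1: $\Omega(\cdot,v)$ is linear.} Taking $w=sv$ in \eqref{tp} shows
that the function $s\mapsto s^2\Omega(\lambda,v)+s\ip{\lambda}{P(v)v}$ on
$(0,+\infty)$ has a minimum at $s=1$. Therefore
\begin{equation}\label{euler}
 \Omega(\lambda,v)=\ip{\lambda}{y}\quad\forall\lambda\in\Lambda,
 \qquad\hbox{where } y=-\tfrac12P(v)v .
\end{equation}

\emph{Step 2: one sequence serves all $\lambda$.} Fix
$\lambda^0\in\Lambda\cap\inte C^+$. Choose $t_k\downarrow0$ and
$(\lambda^0_k,v_k)\to(\lambda^0,v)$ with
$\Delta_{t_k}(\lambda_k^0,v_k)\to\Omega(\lambda^0,v)$. Under (H3), the sequence
$(t_k)$ can be prescribed. For large $k$,
$$
 x_k=\bar x+t_kv_k\in K,\qquad y_k=t_k^{-2}f(\bar x,x_k)\in C.
$$
Since $\lambda^0\in\inte C^+$, there is $\gamma>0$ with
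$\ip{\lambda}{c}\ge\gamma\|c\|$ for all $c\in C$ and all $\lambda$ near
$\lambda^0$. Hence $(y_k)$ is bounded. Let $y'$ be a cluster point. The
definition of $\Omega$ and \eqref{euler} give
$\ip{\lambda}{y'}\ge\ip{\lambda}{y}$ for all $\lambda\in\Lambda$, with equality
for $\lambda=\lambda^0$. So $y'-y\in C$ by \eqref{scal}, and
$\gamma\|y'-y\|\le\ip{\lambda^0}{y'-y}=0$. Thus $y_k\to y$.

\emph{Step 3: any violation occurs near the diagonal.} It remains to prove that
$\sigma(x_k)=o(t_k)$. Otherwise there is $\epsilon>0$ such that
$\sigma(x_k)>\epsilon t_k$ along a subsequence. Then there are $z_k\in K$ with
$$
 \dist{f(x_k,z_k)}{C}>\epsilon t_k\big(\epsilon t_k+\min\{1,\|z_k-x_k\|\}\big).
$$
Since $\rho(v)=0$, Lemma \ref{lem:nu} shows that the left-hand side is $o(t_k)$.
Hence $\|z_k-x_k\|\to0$, and so $r_k=\|z_k-\bar x\|\to0$. By \eqref{scal}, for
large $k$ there are $\lambda_k\in\Lambda$ with
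$$
 \ip{\lambda_k}{f(x_k,z_k)}<-\epsilon t_k(\epsilon t_k+\|z_k-x_k\|).
$$
We may assume that $\lambda_k\to\lambda\in\Lambda$. Inserting \eqref{exp} gives
\begin{multline}\label{key}
 \ip{\lambda_k}{f(\bar x,z_k)}-t_k^2\ip{\lambda_k}{y_k}
 +t_k\ip{\lambda_k}{P(v_k)(z_k-x_k)}\\
 <-\epsilon t_k(\epsilon t_k+\|z_k-x_k\|)+o\big(t_k(t_k+r_k)\big).
\end{multline}
Along a further subsequence, $r_k/t_k$ is bounded or tends to $+\infty$.

\emph{Step 4: $r_k/t_k$ is bounded.} We may assume that
$w_k=(z_k-\bar x)/t_k\to w$. Divide \eqref{key} by $t_k^2$. The first term
becomes $\Delta_{t_k}(\lambda_k,w_k)$. Passing to the lower limit and using
Step 2 and \eqref{euler},
$$
 \Omega(\lambda,w)-\Omega(\lambda,v)+\ip{\lambda}{P(v)(w-v)}\le-\epsilon^2 .
$$
This contradicts \eqref{tp}.

\emph{Step 5: $r_k/t_k\to+\infty$.} We may assume that
$d_k=(z_k-\bar x)/r_k\to d\in\Usfer$. Then also $(z_k-x_k)/r_k\to d$. Dividing
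\eqref{key} by $t_kr_k$ gives
$$
 \frac{r_k}{t_k}\,\Delta_{r_k}(\lambda_k,d_k)+\ip{\lambda}{P(v)d}\le-\epsilon+o(1).
$$
Since $\Delta_{r_k}\ge0$, it follows that $\ip{\lambda}{P(v)d}\le-\epsilon$. Since
$r_k/t_k\to+\infty$, it also follows that $\Delta_{r_k}(\lambda_k,d_k)\to0$. As
$r_k\to0$, this means that $\Omega(\lambda,d)=0$. For $w=sd$ with $s>0$, the
right-hand side of \eqref{tp} is therefore at most $-s\epsilon$. Letting
$s\to+\infty$ contradicts \eqref{tp}.

So $v$ is $\sigma$-tangent along $(t_k)$. Under \eqref{EBs} this gives
$\dist{\bar x+t_kv}{\Equi}=o(t_k)$, which proves the last assertions.
\end{proof}

The opposite inclusion needs no error bound.

\begin{theorem}[Outer approximation]\label{thm:outer}
Let $\bar x\in\Equi$, and suppose that {\rm (H1)} and {\rm (H2)} hold. Then
$\Aang{\bar x}{\Equi}\subseteq\Lc$. If {\rm (H3)} holds, every vector that is
$\sigma$-tangent along some sequence belongs to $\Lc$. In particular,
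$\Tang{\bar x}{\Equi}\subseteq\Lc$ in that case.
\end{theorem}

\begin{proof}
Let $v$ be a vector of either kind. By \eqref{comp} and Lemma \ref{lem:nu},
$\rho(v)=0$. To prove \eqref{tp}, fix $(\lambda,w)$ with
$\Omega(\lambda,w)<+\infty$. There are $t_k\downarrow0$, $v_k\to v$ and
$(\lambda_k,w_k)\to(\lambda,w)$ such that
$$
 x_k=\bar x+t_kv_k\in K,\qquad\sigma(x_k)=o(t_k),\qquad
 \Delta_{t_k}(\lambda_k,w_k)\to\Omega(\lambda,w).
$$
Indeed, if $v\in\Aang{\bar x}{\Equi}$, first choose $t_k,\lambda_k,w_k$ from the
definition of $\Omega$, and then choose $v_k$ with $x_k\in\Equi$. In the other
case, first choose $t_k$ and $v_k$, and then apply (H3).

For large $k$ one has $z_k=\bar x+t_kw_k\in K$ and $\|z_k-x_k\|=O(t_k)$. So
\eqref{sigma} gives $\dist{f(x_k,z_k)}{C}=o(t_k^2)$. By \eqref{exp},
\begin{align*}
 o(1)&\le t_k^{-2}\ip{\lambda_k}{f(x_k,z_k)}\\
 &=\Delta_{t_k}(\lambda_k,w_k)-\Delta_{t_k}(\lambda_k,v_k)
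 +\ip{\lambda}{P(v)(w-v)}+o(1).
\end{align*}
Since $\liminf_k\Delta_{t_k}(\lambda_k,v_k)\ge\Omega(\lambda,v)$, inequality
\eqref{tp} follows.
\end{proof}

Combining the last two theorems gives the main result.

\begin{theorem}[Exact representation]\label{thm:main}
Let $\bar x\in\Equi$. Suppose that:
\begin{itemize}
\item[(i)] {\rm (H1)} and {\rm (H2)} hold;
\item[(ii)] the error bound \eqref{EBs} holds.
\end{itemize}
Then $\Aang{\bar x}{\Equi}\subseteq\Lc\subseteq\Tang{\bar x}{\Equi}$. If
{\rm (H3)} also holds, then
$$
 \Tang{\bar x}{\Equi}=\Aang{\bar x}{\Equi}=\Lc .
$$
This is the case whenever $K$, $C$ and $f(\bar x,\cdot)$ are semialgebraic and
$\Lambda=C^+\cap\Usfer$.
\end{theorem}

\begin{proof}
Apply Theorems \ref{thm:inner} and \ref{thm:outer}, and Proposition
\ref{prop:H3}(i).
\end{proof}

At an isolated equilibrium, the error bound itself can be read off from $\Lc$.

\begin{corollary}\label{cor:iso}
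Suppose that {\rm (H1)--(H3)} hold. Then $\Lc=\{0\}$ if and only if $\bar x$ is
isolated in $\Equi$ and \eqref{EBs} holds.
\end{corollary}

\begin{proof}
The second property says that $\|x-\bar x\|\le\kappa\sigma(x)$ for some $\kappa$
and all $x\in K$ near $\bar x$. By compactness of $\Usfer$, it fails exactly when
some nonzero vector is $\sigma$-tangent along some sequence. By Theorems
\ref{thm:inner} and \ref{thm:outer}, this happens exactly when $\Lc\ne\{0\}$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $K$ be compact and reducible to a cone at $\bar x$. Let $f$ be $C^2$, with
$f(x,x)=0$ on $K$, and let $A$ and $Q$ be as in Proposition \ref{prop:H3}. Then
{\rm (H1)--(H3)} hold. For $\Lambda=C^+\cap\Usfer$, the cone $\Lc$ consists of
those $v\in\Tang{\bar x}{K}\cap\ker A$ for which
\begin{align}
 \nabla_xf(\bar x,z)v&\in\Tang{f(\bar x,z)}{C},&&\forall z\in K,\label{far}\\
 Q(w)-Q(v)+\nabla^2_{xz}f(\bar x,\bar x)(v,w-v)&\in\Tang{Aw}{C},
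 &&\forall w\in\Tang{\bar x}{K}.\label{near}
\end{align}
This cone contains $\Tang{\bar x}{\Equi}$, and equals it under \eqref{EBs}.
\end{corollary}

\begin{proof}
Hypothesis (H1) follows from compactness, (H2) from Example \ref{ex:H2}(i), and
(H3) from Proposition \ref{prop:H3}(ii). By Remark \ref{rem:dini}, $\rho(v)=0$ is
equivalent to \eqref{far}. By \eqref{Omega}, $\Omega(\lambda,v)$ is finite for all
$\lambda\in\Lambda$ exactly when $v\in\Tang{\bar x}{K}$ and $Av=0$. For such $v$,
formulae \eqref{Omega} and \eqref{TC} turn \eqref{tp} into \eqref{near}. Theorems
\ref{thm:outer} and \ref{thm:main} complete the proof.
\end{proof}

Condition \eqref{far} is the one in \eqref{Uout}. Condition \eqref{near} supplies
what \eqref{Uout} misses, and the curvature of $K$ enters it through $Q$.

\begin{remark}[$\Lc$ is the best outer estimate]
Assume (H1)--(H3), but no error bound. Then $\Lc$ is the tangent cone for some
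bifunction with the same $f(\bar x,\cdot)$, $D_z$ and $P$. Hence no smaller outer
estimate can be expressed through these data.

To see this, suppose $\Lc\ne\{0\}$, since otherwise $f$ itself will do. Apply
Theorem \ref{thm:inner} to a countable dense subset of $\Lc\cap\Usfer$. A diagonal
argument gives $x_j\in K\setminus\{\bar x\}$ with $x_j\to\bar x$ and
$\sigma(x_j)=o(\|x_j-\bar x\|)$, such that every unit vector of $\Lc$ is a cluster
point of $(x_j-\bar x)/\|x_j-\bar x\|$. For $z\in K$, replace $f(x_j,z)$ by its
projection onto $C$, and leave $f$ unchanged elsewhere. By \eqref{sigma}, the
change is absorbed by the remainders in (H1) and (H2). Every $x_j$ solves the new
problem, so its tangent cone contains $\Lc$. It equals $\Lc$ by Theorem
\ref{thm:outer}.
\end{remark}

\begin{example}[A nonpolyhedral order]\label{ex:psd}
Let $C$ be the cone of positive semidefinite matrices in the space $S^2$ of
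symmetric $2\times2$ matrices, and let $E$ be the identity matrix. Let $W$ be the
unit ball of $S^2$, $K=W\times[0,1]$, $\bar x=0$ and
$$
 f((p,y),(p',y'))=(y'-y)\big(p+yE+R(p,y)\big)+(y'-y)^2E.
$$
Here $R$ is any $C^2$ map into $S^2$ with $R(0)=0$ and $\nabla R(0)=0$.
Proposition \ref{prop:ample} gives \eqref{EBs}.

The only active points $z$ are those with $y'=0$, and there $D_z=0$. So
\eqref{far} always holds, and \eqref{Uout} gives only the half-space $v_y\ge0$.
Since $A=0$, condition \eqref{near} reads $(w_y-v_y)(v_p+w_yE)\in C$ for all
$w_y\ge0$. Therefore
$$
 \Tang{0}{\Equi}=(C\times\{0\})\cup\{(-sE,s):s\ge0\}.
$$
The left-hand side of \eqref{Uin} is $\{v:v_y\ge0,\ v_p-v_yE\in C\}$, which is not
contained in this cone. Hence \eqref{EBnu} fails, and \eqref{EBs} is strictly
weaker than \eqref{EBnu}.
\end{example}

\begin{example}[Stationarity is not enough]
Let $K=[0,1]^2$, $C=\R_+$, $\bar x=0$, $\varphi(w)=(w_1+w_2)^2+2w_1w_2$ and
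$$
 f(x,z)=\varphi(z)-\varphi(x)-3(x_1+x_2)(z_1+z_2-x_1-x_2).
$$
The bound in \eqref{Uout} is $\R^2_+$. Since $\nabla_zf(x,x)=(x_2-x_1,x_1-x_2)$,
the associated variational inequality is solved by every $x\in K$ with $x_1=x_2$.
So passing to that inequality leaves a whole ray of candidate directions.

By contrast, \eqref{near} requires $v$ to minimize
$\varphi(w)-3(v_1+v_2)(w_1+w_2)$ over $\R^2_+$. Every minimizer satisfies
$w_1+w_2=\frac32(v_1+v_2)$, so $\Lc=\{0\}$. By Corollary \ref{cor:iso}, $0$ is an
isolated equilibrium and \eqref{EBs} holds.
\end{example}

\begin{example}[Role of the hypotheses]
In each case $C=\R_+$, $\Lambda=\{1\}$ and $\bar x=0$.

(i) \emph{The bound \eqref{EBs} cannot be weakened to the H\"older bound.} Let
$K=[-1,1]$ and $f(x,z)=-x^2(z-x)^2$. Then $\Equi=\{0\}$ and
$|x|\le\sqrt{\nu(x)}$. Hypotheses (H1)--(H3) hold with $D_z=0$, $P=0$ and
$\Omega=0$, so $\Lc=\R$.

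(ii) \emph{Hypothesis {\rm (H3)} cannot be omitted from the equality.} Let
$K=\{0\}\cup\{4^{-k}:k\ge0\}$ and $f(x,z)=(z-x)(z-2x)$. Then $\Equi=K$, so
\eqref{EBs} holds and $\Tang{0}{\Equi}=\R_+$. Here $P(v)=-3v$, and
$\Omega(1,w)=w^2$ for $w\ge0$. By \eqref{euler}, $\Lc=\{0\}$.

(iii) \emph{The condition $\rho(v)=0$ does not follow from \eqref{tp}.} Let
$K=[-1,1]$ and $f(x,z)=(z-x)^2(1+x-z)$, so that $\Equi=[0,1]$. Condition
\eqref{near} reads $(w-v)^2\ge0$ and holds for all $v$. Condition \eqref{far} at
$z=1$ gives $v\ge0$.
\end{example}

\section{Applications to optimization with equilibrium constraints}\label{S4}

Given $\vartheta:\R^n\to\R$, consider the problem
$$
 \min\vartheta(x)\quad\hbox{subject to}\quad x\in\Equi.\leqno({\rm MPVEC})
$$
Let ${\rm D}^+_H\vartheta(\bar x;v)$ and ${\rm D}^-_H\vartheta(\bar x;v)$ be the
upper and lower limits of $(\vartheta(\bar x+tu)-\vartheta(\bar x))/t$ as
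$t\downarrow0$ and $u\to v$. The Fr\'echet upper subdifferential
$\widehat\partial^+\vartheta(\bar x)$ consists of those $\xi$ for which
$\vartheta(x)\le\vartheta(\bar x)+\ip{\xi}{x-\bar x}+o(\|x-\bar x\|)$. The
necessary and the sufficient condition in \cite[Section 4]{Uder23} use two
different cones. Here a single cone serves for both.

\begin{theorem}[Necessary optimality condition]
Let $\bar x$ be a local solution to {\rm (MPVEC)}. Suppose that {\rm (H1)},
{\rm (H2)} and \eqref{EBs} hold. Then ${\rm D}^+_H\vartheta(\bar x;v)\ge0$ for all
$v\in\Lc$, and $-\widehat\partial^+\vartheta(\bar x)\subseteq\Lc^\ominus$.
\end{theorem}

\begin{proof}
Let $v\in\Lc$. By Theorem \ref{thm:inner}, there are $t_k\downarrow0$ and
$v_k\to v$ with $\bar x+t_kv_k\in\Equi$. Local optimality gives
${\rm D}^+_H\vartheta(\bar x;v)\ge0$. Every
$\xi\in\widehat\partial^+\vartheta(\bar x)$ satisfies
$\ip{\xi}{v}\ge{\rm D}^+_H\vartheta(\bar x;v)$, which gives the inclusion.
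\end{proof}

\begin{theorem}[Sufficient optimality condition]\label{thm:suff}
Let $\bar x\in\Equi$, and suppose that {\rm (H1)--(H3)} hold. If
\begin{equation}\label{soc}
 {\rm D}^-_H\vartheta(\bar x;v)>0,\quad\forall v\in\Lc\setminus\{0\},
\end{equation}
then there is $c>0$ such that
\begin{equation}\label{growth}
 \vartheta(x)\ge\vartheta(\bar x)+c\|x-\bar x\|\quad
 \hbox{for all $x\in\Equi$ near $\bar x$.}
\end{equation}
If, in addition, \eqref{EBs} holds and $\vartheta$ is $B$-differentiable at
$\bar x$, then \eqref{soc} and \eqref{growth} are equivalent.
\end{theorem}

\begin{proof}
If \eqref{growth} fails for every $c>0$, there are
$x_k\in\Equi\setminus\{\bar x\}$ with $x_k\to\bar x$ and
$\vartheta(x_k)-\vartheta(\bar x)<\|x_k-\bar x\|/k$. Let $v$ be a cluster point of
$(x_k-\bar x)/\|x_k-\bar x\|$. Then $v\in\Lc\cap\Usfer$ by Theorem
\ref{thm:outer}, and ${\rm D}^-_H\vartheta(\bar x;v)\le0$. This contradicts
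\eqref{soc}.

Conversely, if $\vartheta$ is $B$-differentiable at $\bar x$, then
${\rm D}^-_H\vartheta(\bar x;v)$ is a limit. So \eqref{growth} gives
${\rm D}^-_H\vartheta(\bar x;v)\ge c\|v\|$ on $\Tang{\bar x}{\Equi}$. Under
\eqref{EBs}, this cone equals $\Lc$.
\end{proof}

\begin{remark}
(i) Under (H1) and \eqref{EBnu}, the same proofs give both theorems without (H2)
and (H3), with $\Lc$ replaced by the cone in \eqref{first}.

(ii) In Example \ref{ex:psd}, the function $\vartheta(p,y)={\rm tr}\,p+3y$ is
positive on $\Lc\setminus\{0\}$. By Theorem \ref{thm:suff}, $0$ is a strict local
solution to (MPVEC). The sufficient condition of \cite[Theorem 4.7]{Uder23}
requires the polar of the cone in \eqref{Uout} to have interior points. In this
example that polar is a ray, so the condition cannot hold for any objective
function.
\end{remark}

\end{document}
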